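# Unique but Barely Estimable: Worst-Case Rates for Sparse Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sparse tensor response regression, the coefficient is a sum of $K$ rank-one tensors with $s$-sparse factors. Sun and Li state a root-$n$ error bound for these factors when the decomposition is unique. We study what uniqueness can actually guarantee. The worst-case rate is $n^{-1/(2L)}$, and we prove that $L=2^{\Theta(Ks)}$ whenever $s$ lies between an absolute constant and $K^{1-\gamma}$, for any fixed $\gamma>0$. For larger $s$ we determine $\log L$ within a factor $O(\log K)$. In particular, without sparsity it lies between constant multiples of $K^2/\log K$ and $K^2$. The lower bound comes from an analytic curve of third-order tensors, each with a unique decomposition. It applies to every estimator, even with Gaussian errors, known rank, and an initial value that converges to the truth.

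## 1 Introduction

This article concerns the accuracy with which the components of a low-rank regression coefficient can be recovered. The components are often what a scientist interprets. When a brain image is regressed on disease status, for example, each sparse rank-one term describes a spatial pattern associated with the disease. Such an interpretation requires the decomposition to be unique. It also requires the decomposition to be stable under small errors in the coefficient.

The STORE method of Sun and Li (2016) fits this model by alternating updates. Their Theorem 1 bounds the error in the factors by a geometrically decreasing computational term plus a statistical term. For Gaussian errors and fixed dimensions, the latter has order $n^{-1/2}$. The theorem assumes uniqueness but neither incoherence nor Kruskal's condition. Its proof treats $K=1$, on the grounds that a fixed rank does not affect the rate. This raises the question of the best rate that follows from uniqueness for general $K$.

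### 1.1 Our results

The rate is governed by the least exponent $L$ in a local inequality
$$\text{error in the coefficient}\ \ge\ c\,(\text{error in the components})^L .$$
Let $L(K,s)$ be the supremum of this exponent over unique decompositions with at most $K$ terms and $s$-sparse factors. Put $q=\min\{K,s\}$. For any fixed tensor order of at least three, and all $q$ above an absolute constant, we prove
$$c\,Kq\,\frac{\log(2K/q)}{\log(2K)}\ \le\ \log L(K,s)\ \le\ C\,Kq. \tag{1}$$
The two sides match when $s\le K^{1-\gamma}$, and their ratio is always $O(\log K)$. The model has $O(Ks)$ free parameters, so in the matching range a constant fraction of them can each double the exponent.

On our examples, any estimator needs at least of order $\epsilon^{-2L}$ observations to reach accuracy $\epsilon$. Even without noise, monotone alternating updates can need of order $\epsilon^{1-L}$ steps to halve an initial error $\epsilon$. Thus neither term of the STORE bound extends to general $K$ under uniqueness alone.

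### 1.2 Related works and our contributions

One line of work gives sufficient conditions for stability. Bhaskara et al. (2014) prove a robust version of Kruskal's theorem. Vannieuwenhoven (2017) and Breiding and Vannieuwenhoven (2018) express the condition number through Terracini's matrix, and a finite condition number corresponds to $L=1$. Tichavský et al. (2013) asked how stability and uniqueness are related. Vannieuwenhoven (2017) observed that stability does not imply uniqueness. We quantify the failure of the converse. Configurations with a singular Terracini matrix have been studied geometrically (Ballico et al., 2020), but we know of no earlier lower bound on $L$ that grows with $K$.

A second line concerns slow rates in singular mixture models (Heinrich and Kahn, 2018; Ho and Nguyen, 2019). Our passage from a local inequality to a statistical rate is the standard one used there. In our examples the rank is correctly specified, no weight tends to zero, and no two terms merge.

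A third line encodes polynomial equations by tensor rank (Shitov, 2016; Schaefer and Štefankovič, 2018). Those reductions are designed to preserve solvability, and they spend at least one rank-one term per scalar unknown. We need to preserve uniqueness and to store about $s$ unknowns per term. Like Shitov, we adjoin rank-one slices, a method going back to Hopcroft and Kerr (1971).

Three other ingredients are borrowed. Repeated squaring is the classical source of large Łojasiewicz exponents; see Kollár (1999). The link between tensor rank and simultaneous diagonalization is standard; see Strassen (1983). Our placement of many scalar products inside one matrix product is inspired by Strassen (1987). The upper bound in (1) is a short application of a theorem of Gwoździewicz (1999). Our main contribution is the lower bound.

### 1.3 Notations and structure

Tensors are real, $\circ$ is the outer product, and $\|\cdot\|_F$ is the Frobenius norm. A *term* is a nonzero rank-one tensor. Coordinate vectors are written $e_i$, and vectors are padded with zeros when a space is enlarged. For a matrix $U$ in the first and third modes, $U\diamond\phi$ inserts $\phi$ in the middle mode, so $(a\circ c)\diamond\phi=a\circ\phi\circ c$.

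Section 2 defines the model and the exponent. Section 3 describes the construction, and Section 4 states the theory. The proofs are in the appendix.

## 2 Model

Fix $m\ge2$. We observe
$$\mathcal Y_i=\mathcal B(\Theta)\times_{m+1}\mathbf x_i+\mathcal E_i,\qquad i=1,\dots,n, \tag{2}$$
where $\mathcal Y_i$ has order $m$ and $\mathbf x_i\in\mathbb R^p$. The parameter is a list of terms $\Theta=(\mathcal A_1,\dots,\mathcal A_K)$, and
$$\mathcal B(\Theta)=\sum_{k=1}^K\mathcal A_k,\qquad \mathcal A_k=w_k\,\beta_{k,1}\circ\cdots\circ\beta_{k,m+1},\qquad w_k>0,\quad\|\beta_{k,j}\|=1 .$$
Let $\mathbb B(K,s)$ be the set of such lists whose factors have at most $s$ nonzero entries.

We call $\Theta$ *identifiable* if, up to order, it is the only expression of $\mathcal B(\Theta)$ as a sum of at most $K$ terms. The competing expressions need not be sparse.

We use two distances, each minimized over permutations $\pi$:
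$$\delta(\Theta,\Theta')=\min_\pi\max_k\|\mathcal A_k-\mathcal A'_{\pi(k)}\|_F,$$
$$D(\Theta,\Theta')=\min_\pi\max_{k,j}\max\big\{|w_k-w'_{\pi(k)}|,\ \sin\angle(\beta_{k,j},\beta'_{\pi(k),j})\big\}.$$
The second is the loss of Sun and Li, with relabeling allowed. Both satisfy the triangle inequality. No two terms of an identifiable $\Theta^*$ are proportional. Hence, when $\delta(\Theta,\Theta^*)$ is small, the same matching is optimal for both distances and $D(\Theta,\Theta^*)\asymp\delta(\Theta,\Theta^*)$.

For identifiable $\Theta^*\in\mathbb B(K,s)$, let $L_s(\Theta^*)$ be the infimum of all $L$ such that, for some $c>0$,
$$\|\mathcal B(\Theta)-\mathcal B(\Theta^*)\|_F\ge c\,\delta(\Theta,\Theta^*)^L \tag{3}$$
for all $\Theta\in\mathbb B(K,s)$ with $\delta(\Theta,\Theta^*)$ sufficiently small. Let $L(K,s)$ be its supremum over all dimensions and all identifiable $s$-sparse lists of at most $K$ terms.

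**A small example.** Exponents above one occur already in the $3\times3\times5$ format studied by ten Berge (2004). Let $M_i=e_ie_i^\top$ for $i\le3$, let $M_4$ be the all-ones matrix, and let $M_5=(1,2,3)^\top(2,3,4)$. A linear combination with coefficients $\lambda,\mu$ on $M_4,M_5$ has entries satisfying
$$m_{12}m_{23}m_{31}-m_{13}m_{21}m_{32}=2\lambda\mu^2 .$$
Rank one forces $\lambda\mu=0$, and a rank-one matrix with nonzero off-diagonal entries is determined by those entries. So the span has exactly five rank-one directions, and $\sum_kM_k\circ e_k$ is identifiable.

Now take $(\lambda,\mu)=(1,t)$ and correct $m_{12}$ by $O(t^2)$. Completing the diagonal gives a rank-one matrix
$$M_4(t)=M_4+tM_5+\sum_{i\le3}\epsilon_iM_i+O(t^2),\qquad \epsilon_i=O(t).$$
The terms $M_i\circ(e_i-\epsilon_ie_4)$, $M_4(t)\circ e_4$ and $M_5\circ(e_5-te_4)$ are at distance of order $|t|$ from the original list. Their sum changes by only $O(t^2)$.

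## 3 Construction

The construction has three steps. We first place a long chain of squarings in one matrix product. We then express the linear relations among the entries by a bounded number of matrix equations. Finally, we convert these equations into a tensor.

### 3.1 A chain of squarings

Let $M,\omega\ge2$ be integers, and put $R=2^\omega-1$ and $r=2^{\omega-1}$. Let $\mathbb D$ be the algebra of block-diagonal matrices with $M$ blocks of size $R\times R$. The *cell* $(b,a,k)$ is row $a$ and column $k$ of block $b$, where $0\le b<M$ and $a,k\in\mathbb Z_R$.

Call a cell *active* if $0\le a,k<r$. Number the $N=Mr^2$ active cells lexicographically by $\nu=0,\dots,N-1$. Let $X\in\mathbb D$ have entry $z_\nu$ in active cell $\nu$ and zero elsewhere. Define $Y\in\mathbb D$ by
$$Y(b,k,a+k)=X(b,a,k). \tag{4}$$
If $(b,a,k)$ is active cell $\nu$, then
$$(XY)(b,a,a+k)=\sum_{k'=0}^{r-1}X(b,a,k')\,X(b,a+k-k',k')=z_\nu^2+\Delta_\nu(z). \tag{5}$$
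Every monomial of $\Delta_\nu$ contains a variable of index greater than $\nu$. For $k'>k$, the first factor is such a variable. For $k'<k$, we have $a<a+k-k'\le R-1$, so the second factor is either zero or such a variable. In particular, $\Delta_{N-1}=0$.

**Lemma 1.** *There is a real analytic curve $z(t)$ with $z_0(t)=t$ and $z_\nu(t)=t^{2^\nu}(1+O(t))$ that has the following property. For every sufficiently small real $t$, including zero, $z(t)$ is the only real solution of*
$$z_\nu^2+\Delta_\nu(z)=z_{\nu+1}\quad(\nu<N-1),\qquad z_{N-1}^2=\varepsilon_1(t),\qquad z_0z_{N-1}=\varepsilon_2(t), \tag{6}$$
*where $\varepsilon_1(t)=z_{N-1}(t)^2$ and $\varepsilon_2(t)=t\,z_{N-1}(t)$.*

### 3.2 Linear matrix equations

A *system of complexity $J$* consists of at most $J$ unknown matrices and at most $J$ equations of the form
$$PV_i=V_jQ .$$
Here $i=j$ is allowed, $P$ is a constant matrix with at most one nonzero entry per column, and $Q$ is a constant matrix with at most one nonzero entry per row.

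The *size* of the system is the largest number of rows or columns of an unknown. The *width* of a solution is the largest number of nonzero entries in a row or column of its matrices. The width of the system is the maximum over its solutions. A system *computes* a linear map if every input in the domain extends to exactly one solution, there are no other solutions, and a designated unknown equals the output.

The following *elementary operations* add $O(1)$ to the complexity and multiply size and width by $O(1)$.

- **Copying and moving entries.** We may equate two unknowns. We may also form $PVQ$ when $P$ and $Q$ each have at most one nonzero entry in every row and column.
- **Juxtaposing and adding.** The equations $V_1=U\binom I0$, $V_2=U\binom0I$ and $V_3=U\binom II$ give $U=(V_1,V_2)$ and $V_3=V_1+V_2$.
- **Masking.** Give the rows and columns numerical labels, and put the labels on the diagonals of $P$ and $Q$. Then $PV=VQ$ says that $V$ vanishes wherever the two labels differ.

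**Lemma 2.** *Let $\tau$ be a positive integer with $\tau^2>\lceil\omega/\lfloor\log_2M\rfloor\rceil$. Consider the two linear maps on $\mathbb D$ that move each cell $(b,a,k)$ to $(b,a,a+k)$ and to $(b,k,a+k)$, respectively. Each is computed by a system of complexity $O(1)$, size $O(\tau MR)$ and width $O(\tau R)$. The constants are absolute.*

### 3.3 From equations to a tensor

The next lemma uses a number of terms proportional to the side length of the unknown matrices, however many entries they contain.

**Lemma 3.** *Consider a system of complexity $J$ and size $\sigma$, with a distinguished unknown $\binom{V'}{V''}$ whose two blocks are $\ell\times\ell$. There are a constant $C_J$ depending only on $J$, an integer $K'\le C_J\sigma$, and an affine isometry $(S',S'')\mapsto\mathcal T(S',S'')$ from pairs of $\ell\times\ell$ matrices into third-order tensors, with the following property.*

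*Suppose exactly one solution $V$ makes $S'+V'$ and $S''+V''$ simultaneously diagonalizable over $\mathbb R$. Write them as $G\,\mathrm{diag}(\lambda'_k)G^{-1}$ and $G\,\mathrm{diag}(\lambda''_k)G^{-1}$, and suppose the $\lambda'_k$ are distinct. Then $\mathcal T(S',S'')$ has an identifiable decomposition with $K'$ terms. Among them are the $\ell$ terms*
$$Ge_k\circ G^{-\top}e_k\circ(1,\lambda'_k,\lambda''_k)^\top. \tag{7}$$
*The others are fixed affine functions of $V$, and their factors have at most $C_J+\mathrm{width}(V)$ nonzero entries.*

## 4 Theory

### 4.1 Assumptions

The two theorems are deterministic. The corollaries use the following condition.

**Assumption 1** (Design Assumption). *The dimensions are fixed, the design is nonrandom, and the eigenvalues of $\Sigma=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$ lie in a fixed interval $[c_0,\tilde c_0]\subset(0,\infty)$.*

### 4.2 Main result

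There are absolute constants $c>0$ and $q_0$ for which the following two theorems hold. In both, $m\ge2$ and $q=\min\{K,s\}\ge q_0$.

**Theorem 1.** *The worst-case exponent satisfies*
$$c\,Kq\,\frac{\log(2K/q)}{\log(2K)}\ \le\ \log L(K,s)\ \le\ 2(m+1)\log(2m+1)\,Kq .$$

The lower bound holds in a stronger form, in which the competing parameters are also identifiable.

**Theorem 2.** *There are $K'\le K$, an integer $L$ with*
$$\log L\ge c\,Kq\,\frac{\log(2K/q)}{\log(2K)},$$
*and a real analytic curve $\Theta(t)\in\mathbb B(K',s)$, defined near zero, such that:*

1. *every $\Theta(t)$ is identifiable;*
2. *$\delta(\Theta(t),\Theta(0))\asymp|t|$ and $\|\mathcal B(\Theta(t))-\mathcal B(\Theta(0))\|_F\asymp|t|^L$ as $t\to0$;*
3. *every factor of $\Theta(0)$ has at most $q_0$ nonzero entries.*

The third property bears on tuning. Sun and Li allow the working cardinality $s$ to exceed the true one, at a polynomial cost in $s$. At $\Theta(0)$, Theorem 1 gives an exponent $2^{O(K)}$ with working cardinality $q_0$. With working cardinality $s\le K^{1-\gamma}$, the same parameter has exponent $2^{\Theta(Ks)}$. Overspecifying the cardinality can therefore change the power of $n$ in the rate.

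These are worst-case statements. The constants implicit in property 2 depend on the example, and we have not optimized $c$ or $q_0$. We do not know whether the logarithmic loss for $s\ge K^{1-o(1)}$ is necessary.

### 4.3 Gaussian tensor error

**Corollary 1.** *Suppose Assumption 1 holds and all error entries in (2) are independent standard normal variables.*

*(a) For the curve in Theorem 2, there are $c_1,c_2>0$ such that, with $t_n=c_1n^{-1/(2L)}$ and $n$ large,*
$$\inf_{\widehat\Theta}\ \max_{\Theta\in\{\Theta(0),\Theta(t_n)\}}\mathbb P_\Theta\big\{D(\widehat\Theta,\Theta)\ge c_2n^{-1/(2L)}\big\}\ge\tfrac13 .$$

*(b) Let $\Theta^*\in\mathbb B(K,s)$ be identifiable and let $\bar L>L_s(\Theta^*)$. Restrict the weights in $\mathbb B(K,s)$ to a compact subinterval of $(0,\infty)$ containing those of $\Theta^*$, and let $\widehat\Theta$ minimize the squared loss over this set. For any true parameters $\Theta_n$ in this set with $\|\mathcal B(\Theta_n)-\mathcal B(\Theta^*)\|_F=O(n^{-1/2})$,*
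$$D(\widehat\Theta,\Theta_n)=O_p\big(n^{-1/(2\bar L)}\big).$$

Part (b) covers both sequences of parameters used in part (a), so the two bounds concern the same local problem.

To compare with Sun and Li, take $m=3$, $p=1$ and balanced predictors $x_i=\pm1$. Their model assumption then holds along our curve with uniform constants. The initial value $\Theta(0)$ has error tending to zero under both hypotheses. Their error bound would give the rate $n^{-1/2}$ at both points, which part (a) rules out. For general $K$, that bound needs a further hypothesis, such as a bound on the condition number.

### 4.4 Computational error

**Corollary 2.** *Under Assumption 1, generate noiseless data from $\Theta(0)$ in Theorem 2. Consider any iteration that starts at $\Theta(t)$, changes one term at a time, and never increases the squared loss. For small $t\ne0$, it needs at least $c_3|t|^{1-L}$ updates to halve its $\delta$-distance to $\Theta(0)$. The constant $c_3>0$ depends on neither $t$ nor the iteration.*

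This covers termwise alternating minimization even when each sparse rank-one subproblem is solved exactly.

# Appendix

Section A1 states auxiliary results. Section A2 derives the theorems from the lemmas. Section A3 proves the lemmas and corollaries.

## A1 Auxiliary lemmas

**Lemma 4** (Gwoździewicz, 1999). *If a real polynomial $f$ of degree $d$ in $v$ variables has an isolated real zero at the origin, then $|f(y)|\ge c\|y\|^{(d-1)^v+1}$ near the origin, for some $c>0$.*

**Lemma 5** (Bézout's inequality; Fulton, 1998, Example 12.3.1). *The common zero set in $\mathbb C^N$ of $N$ polynomials of degree two has at most $2^N$ irreducible components.*

Call a family of rank-one matrices *rigid* if it is linearly independent and every rank-one matrix in its span is a multiple of a member. The next lemma is a uniqueness version of the substitution method.

**Lemma 6.** *Let $U_1,\dots,U_H\in A\otimes\Gamma$ be rigid, and let $\mathcal S_y\in A\otimes B\otimes\Gamma$ be tensors indexed by a parameter $y$. Suppose that*
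$$\mathcal S_y+\sum_hU_h\diamond\phi_h=\text{a sum of at most $\ell$ terms}$$
*has exactly one solution in $y$, the vectors $\phi_h\in B$ and the unordered terms, and that this solution has $\ell$ terms. Adjoin new coordinates $e_1,\dots,e_H$ to $B$. Then*
$$\mathcal S_y+\sum_hU_h\diamond e_h=\text{a sum of at most $\ell+H$ terms}$$
*has exactly one solution. It consists of the same $y$, the same $\ell$ terms, and the terms $U_h\diamond(e_h-\phi_h)$.*

To apply this lemma to matrices of higher rank, we split them into a rigid family.

**Lemma 7.** *Let $T_i\in A\otimes\Gamma$ be linearly independent matrices, each with at most $\rho$ nonzero entries, whose span contains no rank-one matrix. There are coordinate spaces $A_+,\Gamma_+$ and a rigid family*
$$U_{ih}\in(A\oplus A_+)\otimes(\Gamma\oplus\Gamma_+),\qquad 1\le h\le36\rho,$$
*such that:*

1. *$\sum_hU_{ih}=T_i$;*
2. *the $A_+\otimes\Gamma_+$ block of $\sum_{i,h}\xi_{ih}U_{ih}$ vanishes only if each $\xi_{ih}$ is independent of $h$;*
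3. *the factors of $U_{ih}$ have at most $\rho+2$ nonzero entries, and among the old coordinates they use only those used by $T_i$.*

## A2 Proofs of Theorems 1 and 2

### A2.1 Proof of Theorem 2

It suffices to construct third-order tensors, since further modes of dimension one can be appended.

**The system.** Begin with $X\in\mathbb D$ masked to the active cells, and with another unknown $W\in\mathbb D$. Use Lemma 2 to impose (4) and to define $Z\in\mathbb D$ by
$$Z(b,a,a+k)=W(b,a,k).$$

Require the entry of $W$ in active cell $\nu$ to be $z_{\nu+1}$, where $z_N=0$. This takes $O(1)$ elementary operations. The active part of $W$ is obtained by two diagonal projections. The matrix of successors is a sum of three matrices of the form $PXQ$, one for each way of moving to the next active cell:

- from $(b,a,k)$ to $(b,a,k+1)$, for $k<r-1$;
- from $(b,a,r-1)$ to $(b,a+1,0)$, for $a<r-1$;
- from $(b,r-1,r-1)$ to $(b+1,0,0)$, for $b<M-1$.

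Append a $1\times1$ block to form $\hat X=X\oplus z_0$, $\hat Y=Y\oplus z_{N-1}$ and $\hat Z=Z\oplus0$. Introduce otherwise unrestricted unknowns $H_1,H_2\in\mathbb D\oplus\mathbb R$. With $\ell=3(MR+1)$, assemble the distinguished unknown from
$$V'=\begin{pmatrix}0&H_1&0\\0&0&H_2\\0&0&0\end{pmatrix},\qquad V''=\begin{pmatrix}0&\hat X&\hat Z\\0&0&\hat Y\\0&0&0\end{pmatrix}.$$
The whole system has complexity $O(1)$, size $O(\tau MR)$ and width $O(\tau R)$. Its solutions are parametrized linearly and bijectively by $z$, the inactive entries of $W$, and $H_1,H_2$.

**The data.** Write $S'=\mathrm{diag}(1,\dots,\ell)=\Lambda_1\oplus\Lambda_2\oplus\Lambda_3$, with blocks of equal size. Let $E(t)\in\mathbb D\oplus\mathbb R$ have entry $\varepsilon_1(t)$ in cell $(M-1,r-1,2r-2)$, entry $\varepsilon_2(t)$ in the appended block, and zeros elsewhere. Put
$$S''(t)=\begin{pmatrix}0&0&E(t)\\0&I&0\\0&0&0\end{pmatrix}.$$

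**Uniqueness.** Suppose $S'+V'$ and $S''(t)+V''$ are simultaneously diagonalizable. The second matrix has eigenvalues $0$ and $1$, so it is idempotent. This means
$$\hat X\hat Y=\hat Z+E(t).$$
By (5), the entries of this equation coming from active cells and from the appended block are exactly (6). Lemma 1 gives $z=z(t)$. The remaining entries determine the inactive part of $W$. The two matrices also commute, and the $(1,2)$ and $(2,3)$ blocks of their commutator give
$$H_1=\hat X\Lambda_2-\Lambda_1\hat X,\qquad H_2=\Lambda_2\hat Y-\hat Y\Lambda_3 .$$
So there is at most one suitable solution.

Conversely, these formulas define a solution $V(t)$ of the system. Let $F$ solve $\Lambda_1F-F\Lambda_3=H_1\hat Y$. The spectra of $\Lambda_1$ and $\Lambda_3$ are disjoint, so $F$ is found entrywise and lies in $\mathbb D\oplus\mathbb R$. Set
$$G=\begin{pmatrix}I&\hat X&F\\0&I&-\hat Y\\0&0&I\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}I&-\hat X&-\hat X\hat Y-F\\0&I&\hat Y\\0&0&I\end{pmatrix}.$$
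Multiplication gives $(S'+V')G=GS'$ and $(S''(t)+V'')G=G(0\oplus I\oplus0)$. Lemma 3 now provides an identifiable decomposition $\Theta(t)$ of $\mathcal T(S',S''(t))$, analytic in $t$.

**Distances.** Since $\mathcal T$ is an isometry,
$$\|\mathcal B(\Theta(t))-\mathcal B(\Theta(0))\|_F=\|E(t)\|_F\asymp|t|^L,\qquad L=2^{N-1}+1 .$$
Analyticity gives $\delta(\Theta(t),\Theta(0))=O(|t|)$. The first column in the middle block of $G$ is a coordinate vector at $t=0$, and has the entry $z_0=t$ in another coordinate. The corresponding factor in (7) therefore turns through an angle of order $|t|$. This proves property 2.

**Sparsity and rank.** All blocks of $G$ and $G^{-1}$ lie in $\mathbb D\oplus\mathbb R$. So, for an absolute constant $C_0\ge1$, there are at most $C_0\tau MR$ terms, and each factor has at most $C_0\tau R$ nonzero entries. At $t=0$ we have $V=0$ and $G=I$, which gives property 3 once $q_0$ is large.

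Take $M=\lfloor2K/q\rfloor\ge2$. Let $\tau$ be the least positive integer with $\tau^2>\lceil\log_2q/\lfloor\log_2M\rfloor\rceil$. Then
$$\tau^2=O\Big(1+\frac{\log q}{\log(2K/q)}\Big)=O\Big(\frac{\log(2K)}{\log(2K/q)}\Big),$$
and also $\tau^2=O(\log q)$. Choose the largest $R=2^\omega-1$ not exceeding $q/(2C_0\tau)$. For $q\ge q_0$, with $q_0$ large, we have $2\le\omega\le\log_2q$ and $R\ge q/(6C_0\tau)$. Thus $\tau$ meets the hypothesis of Lemma 2.

The number of terms is at most $Mq/2\le K$, and the sparsity is at most $q/2\le s$. Finally,
$$N\ge\frac{MR^2}{4}\ge\frac{Kq}{144\,C_0^2\tau^2},$$
which gives the stated bound on $\log L$. □

### A2.2 Proof of Theorem 1

Theorem 2 gives the lower bound. For the upper bound, fix an identifiable $\Theta^*$. We may assume it has $K$ terms, since the bound increases with $K$.

First confine each factor to a fixed subspace of dimension at most $2q$ containing $\beta^*_{k,j}$. Write the terms near $\Theta^*$ as $b_{k,1}\circ\cdots\circ b_{k,m+1}$, normalized by $\langle b_{k,j},\beta^*_{k,j}\rangle=1$ for $j\le m$. These are local coordinates, and there are $v\le2(m+1)Kq$ of them.

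The function $\|\mathcal B(\Theta)-\mathcal B(\Theta^*)\|_F^2$ is a polynomial of degree at most $2(m+1)$ in these coordinates. Identifiability makes its zero $b^*$ isolated. Since $\delta(\Theta,\Theta^*)=O(\|b-b^*\|)$, Lemma 4 gives (3) on these subspaces with exponent
$$\frac{(2m+1)^v+1}{2}\le(2m+1)^{2(m+1)Kq}.$$

It remains to remove the confinement. If $s\le K$, each competing factor and its true counterpart lie in a coordinate subspace of dimension at most $2s$. There are finitely many choices of these subspaces, so a common constant and neighborhood work for all of them.

If $s>K$, fix in each mode a subspace containing the true factors. Choose it of dimension $2K$, or take the whole mode if that is smaller. For any $\Theta$, an orthogonal map in each mode fixes the true factors and carries the $K$ competing factors into this subspace. These maps preserve both sides of (3). □

## A3 Proofs of lemmas and corollaries

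### A3.1 Proof of Lemma 1

Substitute $z_\nu=t^{2^\nu}y_\nu$, with $y_0=1$. Each monomial of $\Delta_\nu$ is then divisible by $t^{2^{\nu+1}+1}$. After division by $t^{2^{\nu+1}}$, the first $N-1$ equations become
$$y_{\nu+1}=y_\nu^2+t\,p_\nu(t,y)$$
for real polynomials $p_\nu$. At $t=0$, the all-ones vector is a solution. The Jacobian in $(y_1,\dots,y_{N-1})$ there is triangular and invertible. The implicit function theorem gives a locally unique holomorphic solution $y(t)$, which is real for real $t$. This defines $z(t)$.

For $t=0$, equation (6) gives $z_{N-1}=0$. If all variables after $z_\nu$ vanish, then $\Delta_\nu(z)=0$, and hence $z_\nu=0$. So zero is the only solution.

Now let $t\ne0$ be small and real. We can write $\varepsilon_1=g^{2^N}$, with $g$ holomorphic, $g(0)=0$ and $g'(0)=1$. There are therefore $2^N$ distinct small nonzero complex numbers $t'$ with $\varepsilon_1(t')=\varepsilon_1(t)$.

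The points $z(t')$ solve the first $N$ equations of (6). Each is an isolated solution. Indeed, $(t,y)$ are coordinates wherever $z_0\ne0$, nearby solutions lie on the implicit curve, and $\varepsilon_1$ is nonconstant along it. By Lemma 5, those $N$ equations have no other complex solutions.

A real solution of (6) is thus $z(t')$ with $t'=z_0$ real. Since $2^{N-1}$ is even, $z_{N-1}(t')$ and $z_{N-1}(t)$ are both positive. Their squares agree, so they are equal. The last equation of (6) then gives $t'=t$. □

### A3.2 Proof of Lemma 2

**Stage 1: a limited number of permutations.** Suppose each row of $W\in\mathbb D$ is to be permuted within its block, and at most $M$ distinct permutations of $\mathbb Z_R$ occur. Divide the $MR$ rows into at most $2M$ groups, each having at most $R$ rows and a single permutation $\pi_g$.

Introduce an unknown $U$ with the same rows and with columns $(g,k)$. Mask it so that each row is supported on the columns of its own group. Let $Q,Q_1,Q_2$ be the zero-one matrices, with one nonzero entry per row, representing
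$$(b,k)\mapsto k,\qquad(g,k)\mapsto k,\qquad(g,k)\mapsto\pi_g(k).$$
Mask $W$ and $W'$ to $\mathbb D$, and impose
$$(W,U)\binom{Q}{-Q_1}=0,\qquad(W',U)\binom{Q}{-Q_2}=0 .$$
These equations have the permitted form: pad the constant matrix with zero columns to make it square, and take $P=0$. The first determines $U$ from $W$. The second makes $W'$ the desired output. The complexity is $O(1)$, the size is $O(MR)$, and the width is $O(R)$.

**Stage 2: iteration.** Suppose a system computes a map $\mathcal H:\mathbb D\to\mathbb D$. Replace every unknown by a $\tau\times\tau$ array of matrices, regarded as one unknown. Replace every $P$ and $Q$ by $I_\tau\otimes P$ and $I_\tau\otimes Q$. The new system applies $\mathcal H$ separately at each array position. Its complexity is unchanged, while its size and width grow by a factor of at most $\tau$.

Order the positions row by row. Require the input at each position after the first to equal the output at the preceding position. This takes $O(1)$ elementary operations, with one equality for moves within a row and one for moves to the next row. The input array is now $W,\mathcal HW,\dots,\mathcal H^{\tau^2-1}W$. Extracting blocks computes $\mathcal H^v$ for any chosen $v<\tau^2$.

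**Stage 3: addition by digits.** Represent $a\in\mathbb Z_R$ by an integer in $[0,R-1]$ with $\omega$ binary digits. Doubling modulo $R$ rotates these digits. Define a permutation of $\mathbb Z_R^2$ by
$$h(a,k)=\big(2a,\ 2k+\lfloor a/2^{\omega-1}\rfloor\big).$$
For $0\le u\le\omega$,
$$h^u(a,k)=\big(2^ua,\ 2^uk+\lfloor a/2^{\omega-u}\rfloor\big).$$
In particular, $h^\omega(a,k)=(a,a+k)$.

If $2^u\le M$, Stage 1 followed by a row permutation computes $h^u$ on every block. Take $u=\min\{\omega,\lfloor\log_2M\rfloor\}$ and write $\omega=uv+u'$ with $0\le u'<u$. Then $v<\tau^2$. Stages 1 and 2 compute $h^\omega=h^{u'}(h^u)^v$ within the stated bounds, which gives the first map.

The class of systems is closed under transposing all unknowns and equations. So $(a,j)\mapsto(a+j,j)$ can be computed within the same bounds. The composition
$$(a,k)\mapsto(a,a+k)\mapsto(-a,a+k)\mapsto(k,a+k)$$
gives the second map. □

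### A3.3 Proof of Lemma 3

**Stage 1: a normal form.** For each unknown $V_j$, add a copy $V_{j'}$ and both equations $IV_j=V_{j'}I$ and $IV_{j'}=V_jI$. Collect all unknowns into a block-diagonal matrix $V\in\mathbb R^{\sigma_1\times\sigma_2}$, where $\sigma_1,\sigma_2\le2J\sigma$.

One masking equation enforces this block structure. An equation $PV_i=V_jQ$ becomes an equation for $V$ when $P$ and $Q$ are placed in block $(j,i)$. Include also the trivial pair $P_0=I$, $Q_0=I$. The solutions are now exactly the matrices satisfying at most $3J+2$ equations $P_lV=VQ_l$.

The $P_l$ have no common right eigenvector. Those coming from the copy equations are nilpotent, so a common eigenvector would lie in all their kernels. These kernels have zero intersection. For the same reason, the $Q_l$ have no common left eigenvector.

**Stage 2: two rigid families.** Put $A_0=\mathbb R^\ell$, $A=A_0\oplus\mathbb R^{\sigma_1}$ and $B=\mathbb R^{\sigma_2}$. Let $B_0\subset B$ correspond to the columns of the distinguished unknown. Let $\Pi',\Pi'':\mathbb R^{\sigma_1}\to A_0$ select the rows of $V'$ and $V''$. Let $\Gamma$ have coordinate vectors $\gamma,\gamma',\gamma''$ and one further coordinate vector $\gamma_l$ for each equation. For $i\le\sigma_1$ and $j\le\sigma_2$, define
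$$T_i=\Pi'e_i\circ\gamma'+\Pi''e_i\circ\gamma''+\sum_lP_le_i\circ\gamma_l\in A\otimes\Gamma,$$
$$T'_j=-\sum_lQ_l^\top e_j\circ\gamma_l\in B\otimes\Gamma .$$
Each has at most $\rho=3J+3$ nonzero entries.

The matrix $\sum_i\xi_iT_i$ has the vectors $P_l\xi$ among its columns, including $\xi$ itself. If $\xi\ne0$, its rank is at least two, because $\xi$ is not a common eigenvector. The same holds for the $T'_j$.

Apply Lemma 7 to both lists, with separate new coordinates. This gives rigid families $U_{ih}$ and $U'_{jh}$, with new spaces $(A_+,\Gamma_+)$ and $(B_+,\Gamma'_+)$ respectively.

**Stage 3: a unique solution.** Place $\mathcal T_0=I\circ\gamma+S'\circ\gamma'+S''\circ\gamma''$ on $A_0\otimes B_0\otimes\Gamma$. In the enlarged spaces, consider the equation
$$\mathcal T_0+\sum_{i,h}U_{ih}\diamond\phi_{ih}+\sum_{j,h}\psi_{jh}\circ U'_{jh}=\sum_{k=1}^{\ell'}a_k\circ b_k\circ c_k,\qquad\ell'\le\ell. \tag{A1}$$
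The $\gamma$ slice on the left is the identity on $A_0\otimes B_0$, which has rank $\ell$. Hence $\ell'=\ell$, the $a_k$ form a basis of $A_0$, and the $b_k$ form a basis of $B_0$. Scale the terms so that each $c_k$ has $\gamma$ coordinate one. With $G=(a_1,\dots,a_\ell)$, we then have $b_k=G^{-\top}e_k$.

In particular, every slice of (A1) is supported on $A_0\otimes B_0$. The part with first index in $A_+$ and third index in $\Gamma_+$ must vanish, and only the $U_{ih}$ contribute to it. Lemma 7 shows that $\phi_{ih}=\phi_i$ is independent of $h$. Likewise, $\psi_{jh}=\psi_j$. The left side becomes
$$\mathcal T_0+\sum_iT_i\diamond\phi_i+\sum_j\psi_j\circ T'_j .$$
Its parts with middle index in $B_+$, or with first index in $A_+$, also vanish. Linear independence gives $\phi_i\in B$ and $\psi_j\in A$.

Let $\Phi$ have rows $\phi_i^\top$. Let $\binom{\Psi_0}{\Psi_1}$ have columns $\psi_j$, split according to $A=A_0\oplus\mathbb R^{\sigma_1}$. The $\gamma_l$ slice is
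$$\binom{-\Psi_0Q_l}{P_l\Phi-\Psi_1Q_l}.$$
Its lower part vanishes. Taking $l=0$ gives $\Phi=\Psi_1$, and the other values of $l$ show that this common matrix $V$ solves the system.

Let $y^\top$ be row $k$ of $G^{-1}\Psi_0$. By (A1), every $y^\top Q_l$ is a multiple of $b_k^\top$, including $y^\top Q_0=y^\top$. There is no common left eigenvector, so $y=0$. Thus $\Psi_0=0$.

The $\gamma'$ and $\gamma''$ slices now say that $G$ diagonalizes $S'+V'$ and $S''+V''$. By hypothesis, this determines $V$. Since the eigenvalues $\lambda'_k$ are distinct, the terms must be those in (7). Conversely, these choices solve (A1). So (A1) has exactly one solution.

**Stage 4: adjoining slices.** Using new coordinate vectors $e_{ih}$ and $e'_{jh}$, define
$$\mathcal T(S',S'')=\mathcal T_0+\sum_{i,h}U_{ih}\diamond e_{ih}+\sum_{j,h}e'_{jh}\circ U'_{jh}.$$
This is an affine isometry in $(S',S'')$.

Apply Lemma 6 in the middle mode, with the collection $(\psi_{jh})$ as the parameter $y$. Then apply it in the first mode, with no parameter. It follows that $\mathcal T(S',S'')$ has exactly one decomposition into at most $K'=\ell+36\rho(\sigma_1+\sigma_2)$ terms. These are the terms (7), together with
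$$U_{ih}\diamond(e_{ih}-\phi_i)\qquad\text{and}\qquad(e'_{jh}-\psi_j)\circ U'_{jh}.$$
The vectors $\phi_i$ and $\psi_j$ are rows and columns of $V$, which gives the sparsity bound. □

### A3.4 Proof of Lemma 6

The stated list is a solution. Take any solution $\sum_kW_k\diamond b_k$, and let $\mathcal W$ be the span of its rank-one matrices $W_k$. This space contains every middle-mode slice of the tensor. In particular, it contains the $U_h$ and the slices of $\mathcal S_y$.

Extend the $U_h$ to a basis of $\mathcal W$ by rank-one matrices $W'_1,\dots,W'_{\ell'}$, where $\ell'\le\ell$. Expanding the slices of $\mathcal S_y$ in this basis gives a solution of the original equation. By its uniqueness, $y$ is the prescribed parameter, $\ell'=\ell$, and the $W'_k$ are, up to order and scale, the matrices of the prescribed terms.

Any rank-one matrix in $\mathcal W$ outside the span of the $U_h$ could have been chosen as $W'_1$. It is therefore a multiple of one of the prescribed matrices. Together with rigidity, this shows that $\mathcal W$ has exactly $\ell+H$ rank-one directions. Its dimension is also $\ell+H$. So the $W_k$ represent these directions, and their linear independence determines the terms. □

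### A3.5 Proof of Lemma 7

**A family from a torus.** Take the square grid on $\mathbb Z_{6\rho}\times\mathbb Z_6$. It has $H=36\rho$ faces and is bipartite according to the parity of the coordinate sum. Merge the $\rho$ even vertices $(6j,0)$ into one. The resulting graph is simple and has $H-\rho+1$ vertices.

Every four-cycle in this graph is the boundary of a face. Indeed, it lifts to a four-edge path in $\mathbb Z^2$ whose endpoints differ by an element of $6\mathbb Z^2$, and such a path is closed.

For a face $h$, list its vertices counterclockwise as $v_1,v_2,v_3,v_4$, with $v_1$ even. Put
$$f_h=e_{v_1}-e_{v_3},\qquad g_h=e_{v_2}-e_{v_4},$$
in the coordinate spaces of the even and odd vertices respectively. The matrix $\sum_h\xi_hf_h\circ g_h$ is supported on the edges. Its entry at an edge is the difference of $\xi$ on the two adjacent faces. So it vanishes exactly when $\xi$ is constant.

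Suppose this matrix has rank one. Its support is a complete bipartite graph. Its row and column sums are zero, so each side has at least two vertices. Two distinct faces share at most one edge, which excludes $K_{2,3}$. The support is therefore the boundary of a single face, and the zero sums make the matrix a multiple of the corresponding $f_h\circ g_h$.

**Attaching a matrix.** The two matrices with columns $f_h$ and $g_h$ have zero column sums. Their ranks therefore add to at most $H-\rho-1$. Choose orthonormal vectors $\alpha_1,\dots,\alpha_\rho\in\mathbb R^H$ in their common kernel.

Write $T_i=\sum_{\nu=1}^\rho u_{i\nu}\circ v_{i\nu}$, using one summand per nonzero entry and zero vectors for the rest. With a separate copy of the torus for each $i$, set
$$U_{ih}=\Big(f_{ih}+\sum_\nu\alpha_\nu(h)u_{i\nu}\Big)\circ\Big(g_{ih}+\sum_\nu\alpha_\nu(h)v_{i\nu}\Big).$$
In the sum over $h$, the new-new block vanishes because the coefficients are constant. The mixed blocks vanish by the kernel condition. The old-old block is $T_i$ by orthonormality. This proves property 1, and properties 2 and 3 follow from the construction. Properties 1 and 2, with the independence of the $T_i$, also give linear independence.

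**Rigidity.** Let $U$ be a rank-one combination of the $U_{ih}$. Its new-new block is nonzero, since otherwise $U$ would lie in the span of the $T_i$. That block is block diagonal in $i$ and has rank one. It therefore equals $\lambda f_{ih}\circ g_{ih}$ for one pair $(i,h)$ and some $\lambda\ne0$.

By properties 1 and 2, $U-\lambda U_{ih}$ is supported on $A\otimes\Gamma$. The rank-one matrices $U$ and $\lambda U_{ih}$ thus agree on a row and a column that meet in a nonzero entry. Hence they are equal. □

### A3.6 Proof of Corollary 1

The Kullback–Leibler divergence between the two distributions in part (a) is at most
$$\tfrac12n\tilde c_0\|\mathcal B(\Theta(t_n))-\mathcal B(\Theta(0))\|_F^2\le Cc_1^{2L}.$$
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/3$. For small $c_2$, the parameters are more than $2c_2n^{-1/(2L)}$ apart in $D$. The two events on which the estimator has error below $c_2n^{-1/(2L)}$ are then disjoint. They cannot both have probability above $2/3$ under their respective parameters.

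For part (b), $\mathcal B(\widehat\Theta)$ is a nearest admissible tensor to the unrestricted least squares estimate, in the norm defined by $\Sigma$. The unrestricted estimate has error $O_p(n^{-1/2})$. Consequently, both $\mathcal B(\widehat\Theta)$ and $\mathcal B(\Theta_n)$ are within $O_p(n^{-1/2})$ of $\mathcal B(\Theta^*)$.

By compactness and identifiability, $\widehat\Theta$ and $\Theta_n$ approach $\Theta^*$ in $\delta$, the former in probability. Apply (3) with exponent $\bar L$ to each of them, and use the triangle inequality for $D$. □

### A3.7 Proof of Corollary 2

Without noise, the average squared loss lies between $c_0$ and $\tilde c_0$ times $\|\mathcal B(\Theta)-\mathcal B(\Theta(0))\|_F^2$. Monotonicity therefore keeps the coefficient of every iterate within $C|t|^L$ of $\mathcal B(\Theta(0))$.

When one term is updated, its change equals the change in the coefficient. Each update thus moves the parameter by at most $2C|t|^L$ in $\delta$. The initial distance has order $|t|$, and the claim follows. □
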